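# Singular Vectors That Beat the Replica Limit of Orthogonal AMP

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the matrix of a linear system is unitarily-invariant, the state evolution of orthogonal approximate message passing (OAMP) sees only its singular values, and its fixed points agree with the replica prediction for optimal estimation. Many structured matrices follow the same prediction. This suggests that the replica value might be the best that any matrix with those singular values can achieve.

We show that it is not. Take any bounded signal distribution with nonzero third moment and any bounded non-constant spectrum. For all but countably many noise levels, suitable singular vectors give strictly more mutual information per entry than Haar-distributed ones. For biased binary signals this holds at every noise level. Symmetry of the signal does not restore optimality: for sparse Bernoulli-Gaussian signals, explicit partial orthogonal matrices exceed the replica value. Finally, no matrix exceeds it by more than $1/(2e)$ nats per entry.

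## I. Introduction

A signal $\mathbf x\in\mathbb R^N$ with independent identically distributed (IID) entries is observed as
$$\mathbf y=\mathbf A\mathbf x+\mathbf n,\qquad x_j\sim P_X. \tag{1}$$
Here $\mathbf A\in\mathbb R^{M\times N}$ is known, $\mathbf n\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I)$, and $P_X$ has mean zero and variance one.

Ma and Ping [1] introduced OAMP for this model. It alternates a de-correlated linear estimator (LE) with a divergence-free non-linear estimator (NLE). For unitarily-invariant $\mathbf A$, its mean-squared error (MSE) follows a scalar state evolution (SE), later proved in [2], [3]. They showed that the SE fixed point solves the replica equation [4], [5]. The replica formula has been proved for IID Gaussian matrices [6] and for narrow spectra [7], among other cases.

The SE involves only the singular values of $\mathbf A$. In the experiments of [1], partial Haar, DCT and Hadamard matrices all follow one SE curve, and universality theorems now cover many such matrices [8]. Thus many choices of singular vectors are as good as random ones. We ask whether any choice is better:

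*With the singular values fixed, can a matrix carry more information about $\mathbf x$ than the replica formula allows?*

The replica value serves as the capacity benchmark for random multiplexing [9]. The spectrum has been optimized with the singular vectors kept Haar-distributed [10]. Work on precoding gives optimality conditions and numerical designs in fixed dimension [11]. Random subsets of many deterministic frames have the same limiting spectra as those of Haar frames [12]. We know of no earlier example in which the large-system Haar value is exceeded. Our results are as follows.

- For skewed signals, it can be exceeded for every non-constant spectrum and all but countably many noise levels (Theorem 1). The construction observes differences of pairs of entries slightly better than their sums.
- For sparse symmetric signals, including the Bernoulli-Gaussian model of [1], it is exceeded by unions of mutually unbiased bases. We give a closed-form lower bound on the gain (Theorem 2).
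- For every signal distribution and every matrix, the gain is at most $1/(2e)$ nats per entry (Theorem 3).

Lemmas 2 and 3 below are forms of the replica formula. We prove them in the generality we need, but they are tools and not the contribution. Using third-order effects to refute a Gaussian-looking optimality statement is in the spirit of Abbe and Zheng [13].

*Notations:* Logarithms are natural. $D(\cdot\|\cdot)$ is relative entropy and $h(\cdot)$ is differential entropy. $X\sim P_X$ and $Z\sim\mathcal N(0,1)$ are independent, and $\mathbf z$ is a standard Gaussian vector. The Hermite polynomials are defined by $e^{zy-z^2/2}=\sum_pH_p(y)z^p/p!$. The positive constants $c$ and $C$ may change between lines.

## II. The Replica Limit of OAMP

### A. State Evolution

The mutual information in (1) depends only on $\mathbf J=\mathbf A^{\rm T}\mathbf A/\sigma^2$, and we denote it by $I(\mathbf J)$. Let $\mathbf C={\rm Cov}(\mathbf x|\mathbf y)$. For $\mathbf J\succ0$ and symmetric $\mathbf H$, we have [14], [15]
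$$\frac{d}{dt}I(\mathbf J+t\mathbf H)\Big|_0=\tfrac12{\rm E}\,{\rm tr}(\mathbf{CH}),\qquad \frac{d^2}{dt^2}I(\mathbf J+t\mathbf H)\Big|_0=-\tfrac12{\rm E}\,{\rm tr}(\mathbf{CHCH}). \tag{2}$$
So $I$ is concave and nondecreasing. It is $\frac12$-Lipschitz in each eigenvalue of $\mathbf J$.

Let $\mu$ be the distribution of the $N$ eigenvalues $\gamma$ of $\mathbf J$, zeros included. In limits $N\to\infty$, the eigenvalues are prescribed, they lie in a fixed interval $[0,\gamma_{\max}]$, and $\mu$ is their limiting distribution. We assume that $X$ is not Gaussian and that $\mu$ is not a point mass. Otherwise the singular vectors do not matter.

Let $i(s)$, $m(s)$ and $\eta$ be the mutual information, minimum MSE and posterior mean for the channel $X+Z/\sqrt s$. Then $i'=m/2$, and $-m'$ is the second moment of the posterior variance [16]. Write $s$ and $v$ for the quantities $1/\tau^2$ and $v^2$ of [1]. The optimized SE starts from $v_0=1$ and reads
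$$\text{LE: } s_t=S_\mu(v_t)\equiv\frac{\int\gamma(1+v_t\gamma)^{-1}d\mu}{\int(1+v_t\gamma)^{-1}d\mu},\qquad \text{NLE: } v_{t+1}=\Psi(s_t)\equiv\Big(\frac1{m(s_t)}-s_t\Big)^{-1}. \tag{3}$$
The predicted MSE is $m(s_t)$. Both maps are nonincreasing by [1, Lemma 2]. The Jensen inequalities in that proof are strict under our assumptions, so $S_\mu'<0$ and $\Psi'<0$ at positive arguments.

### B. Replica Information

Define
$$\Gamma_\mu(s)=\max_{0\le v\le1}\frac12\int\log\frac{1+v\gamma}{1+vs}\,d\mu,\qquad \mathcal P_\mu(s)=i(s)+\Gamma_\mu(s),\qquad \mathcal R(\mu)=\min_{s\ge0}\mathcal P_\mu(s). \tag{4}$$
The number $\mathcal R(\mu)$ is the replica prediction for $I/N$, in a Legendre form like that of [5].

**Lemma 1.** The maximizer $v(s)$ in (4) is unique. With $u(s)=v(s)/(1+sv(s))$, we have $\mathcal P_\mu'=(m-u)/2$. The minimizers of $\mathcal P_\mu$ form a compact set $\mathcal S\subset(0,\infty)$. Near $\mathcal S$, the function $\mathcal P_\mu$ is smooth, $0<v(s)<1$ and $s=S_\mu(v(s))$. For $s\in\mathcal S$, the pair $(s,v(s))$ is a fixed point of (3).

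**Lemma 2.** Let $\mathbf J=\mathbf U\,{\rm diag}(\gamma_i)\,\mathbf U^{\rm T}$, where the eigenvalues are placed in uniformly random order, independently of the orthogonal matrix $\mathbf U$. Then $\limsup {\rm E}\,I(\mathbf J)/N\le\mathcal R(\mu)$.

*Proofs:* See Appendix A. ∎

Lemma 2 covers unitarily-invariant matrices, as well as the partial DCT and Hadamard matrices of [1]. A matrix that exceeds $\mathcal R(\mu)$ therefore beats all of them.

Evaluating $\mathcal P_\mu$ at the first SE iterate $s_0=S_\mu(1)$ gives
$$\mathcal R(\mu)\le\frac12\int\log(1+\gamma)\,d\mu-\Big[\frac12\log(1+s_0)-i(s_0)\Big]. \tag{5}$$

### C. Limitation of Spectrum Splitting

The simplest way to leave the Haar ensemble is to use two unitarily-invariant diagonal blocks of equal size. Their spectra satisfy $\mu_1+\mu_2=2\mu$, and OAMP runs on each block separately.

**Proposition 1.**

(a) Suppose that $\mu$ has at least three support points and that $(\Psi\circ S_\mu)'\ne1$ at the limit of the SE. Then some splitting strictly lowers the average limiting MSE predicted by the SE.

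(b) Every splitting satisfies $\mathcal R(\mu_1)+\mathcal R(\mu_2)\le2\mathcal R(\mu)$.

*Proof:* See Appendix A. ∎

So the MSE can be lowered just by treating two halves of the signal unequally, but the information cannot be raised in this way. The next two sections use other mechanisms.

## III. Skewed Signals

### A. Paired Matrices

Let $N=2n$. Define $\mathbf x^\pm\in\mathbb R^n$ by $x_j^\pm=(x_{2j-1}\pm x_{2j})/\sqrt2$. This is an orthogonal change of coordinates.

**Definition 1 (Paired matrix).** A matrix is *paired* if $\mathbf J=\mathbf J_+\oplus\mathbf J_-$ in the coordinates $(\mathbf x^+,\mathbf x^-)$. In the *paired ensemble*, $\mathbf J_+$ and $\mathbf J_-$ have independent Haar-distributed eigenvectors and limiting spectra $\mu_+$ and $\mu_-$.

Let $i_2(s_+,s_-)$ be the information about one pair $(X_1,X_2)$ when $(X_1\pm X_2)/\sqrt2$ are observed in independent Gaussian noises of variances $1/s_\pm$. Put
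$$\Xi(s_+,s_-)=i_2(s_+,s_-)+\Gamma_{\mu_+}(s_+)+\Gamma_{\mu_-}(s_-). \tag{6}$$

**Lemma 3.** If $X$ is bounded, the paired ensemble satisfies
$$\liminf_{n\to\infty}\frac1n{\rm E}\,I(\mathbf J)\ge\min_{[0,\gamma_{\max}]^2}\Xi .$$

*Proof:* See Appendix B. ∎

### B. The Pair Channel

The relevant feature of $P_X$ is the third moment of the estimation error. With $R=X+Z/\sqrt s$, let
$$\kappa(s)={\rm E}\{(X-\eta(R))^3\}=s^{-2}\,{\rm E}\{\eta''(R)\}.$$
The divergence-free correction of [1] removes the mean first derivative of the NLE. It does not remove the mean second derivative, and a paired matrix can exploit this.

**Lemma 4.** Let $X$ be bounded. Then
$$i_2(s_+,s_-)\ge i(s_+)+i(s_-),\quad\text{with equality only if } s_+=s_-. \tag{7}$$
Moreover, locally uniformly in $s>0$,
$$i_2(s-t,s+t)=2i(s)-\tfrac12m(s)^2t^2+\tfrac16\kappa(s)^2t^3+O(t^4). \tag{8}$$

*Proof:* See Appendix C. ∎

At an SE fixed point, the LE terms in (6) cancel the quadratic term in (8). The cubic term remains, and we can choose its sign through $\mu_\pm$.

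### C. Suboptimality of Haar Singular Vectors

**Theorem 1.** Let $X$ be bounded, and suppose that $\kappa\ne0$ on $\mathcal S$. Then there are deterministic matrices $\mathbf J_N$, with exactly the prescribed eigenvalues, such that
$$\liminf_{N\to\infty}\frac1NI(\mathbf J_N)>\mathcal R(\mu).$$
For given singular values of $\mathbf A$, the hypothesis on $\kappa$ holds

(a) for all but countably many $\sigma$, if ${\rm E}\{X^3\}\ne0$;

(b) for every $\sigma$, if $X$ takes two values with unequal probabilities.

*Proof:* See Appendix C. ∎

We add two remarks.

(i) The theorem needs neither a unique SE fixed point nor a small condition number. It applies to the limiting spectrum of an IID Gaussian matrix, to partial orthogonal matrices, and to the ill-conditioned spectra of [1].

(ii) At low signal-to-noise ratio, ${\rm SNR}={\rm E}\|\mathbf{Ax}\|^2/{\rm E}\|\mathbf n\|^2$, the effect can be seen directly from the expansion [16]
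$$i(s)=\tfrac12\log(1+s)-\tfrac1{12}({\rm E}X^3)^2s^3+O(s^4).$$
Take $M=N/2$. By (5), a partial Haar matrix falls short of the Gaussian-input information by at least $({\rm E}X^3)^2\,{\rm SNR}^3/96-O({\rm SNR}^4)$ per entry. The partial orthogonal matrix that measures each $x_{2j-1}-x_{2j}$ falls short by only $O({\rm SNR}^4)$, because these differences are symmetric.

## IV. Sparse Symmetric Signals

For symmetric $P_X$ we have $\kappa\equiv0$, so Theorem 1 says nothing. We now use a fourth-order effect involving all the columns at once.

### A. Kerdock Matrices

When $M$ is a power of 4, $\mathbb R^M$ has $L=M/2+1$ orthonormal bases such that vectors from different bases have inner product $\pm M^{-1/2}$ [17].

**Definition 2 (Kerdock matrix).** A *Kerdock matrix* has these $N=LM$ unit vectors $\mathbf a_1,\dots,\mathbf a_N$ as its columns.

Such a matrix satisfies $\mathbf{AA}^{\rm T}=(N/M)\mathbf I$, so it is partial orthogonal in the sense of [1]. Its spectrum is $\mu=(1-1/L)\delta_0+(1/L)\delta_{\rm SNR}$.

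### B. Gain over the Replica Limit

Let $G$ be a symmetric random variable with ${\rm E}G^2=1$. Let $X=G/\sqrt\rho$ with probability $\rho$, and $X=0$ otherwise. Gaussian $G$ gives the Bernoulli-Gaussian model. Write $r=\rho N/M$ for the mean number of active entries per measurement.

**Theorem 2.** Fix $G$, $r>0$ and ${\rm SNR}>0$. Assume either that $G$ is bounded, or that $G$ is Gaussian and $r(1+1/{\rm SNR})>1$. Put
$$\beta=\frac{{\rm E}G^4}{2r}\Big(\frac{\rm SNR}{1+{\rm SNR}}\Big)^2 .$$
Then Kerdock matrices, with $\rho=r/L$, satisfy
$$\liminf_{M\to\infty}\big[I(\mathbf J)-N\mathcal R(\mu)\big]\ \ge\ \frac{\beta^2}6-\frac{\beta-\log(1+\beta)}2 . \tag{9}$$

*Proof:* See Appendix D. ∎

The right side of (9) increases for $\beta>1/2$ and is positive at $\beta=0.8$. For Bernoulli-Gaussian signals at 60 dB, a noise level used in [1], it is positive throughout $1\le r\le1.8$. For $G=\pm1$ it is positive for small $r$ at every SNR, and it tends to infinity as $r\to0$.

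Suppose the right side is positive, and fix one sufficiently large $M$. This fixes $P_X$ and $\mu$. Block-diagonal copies of the Kerdock matrix are then partial orthogonal matrices of unbounded size. Their information per entry exceeds $\mathcal R(\mu)$ by a fixed, though small, amount.

### C. Intuition for the Gain

This subsection is not part of the proof. The information lost relative to a Gaussian input is the relative entropy of $\mathbf y$ from a Gaussian vector.

With Haar singular vectors, the fourth cumulant of the signal perturbs $\mathbf y$ slightly in many independent ways. The costs add up to $\beta^2/6$ per $N$ entries. With a Kerdock matrix, the fourth cumulant of $\mathbf y$ is isotropic, and its only effect is to multiply the variance of $\|\mathbf y\|^2$ by $1+\beta$. This costs $\frac12(\beta-\log(1+\beta))$, which grows only linearly in $\beta$.

## V. Size of the Gain

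**Theorem 3.** For every $N$, every $P_X$ and every matrix with empirical spectrum $\mu$,
$$\frac1NI(\mathbf J)\le\mathcal R(\mu)+\frac1{2e}.$$

*Proof:* Take $s\in\mathcal S$ and $v=v(s)$, and put $w(\gamma)=(1+vs)/(1+v\gamma)$. By Lemma 1,
$$\int w\,d\mu=1,\qquad 1+m(s)(\gamma-s)=1/w,\qquad \mathcal R(\mu)=i(s)-\tfrac12\int\log w\,d\mu .$$
Let $\mathbf K$ be the positive part of $\mathbf J-s\mathbf I$, so that $I(\mathbf J)\le I(s\mathbf I+\mathbf K)$.

Observing $\sqrt s\,\mathbf x+\mathbf z$ yields information $Ni(s)$ and leaves error covariance $m(s)\mathbf I$. By the Gaussian maximum-entropy bound, a further observation with matrix $\mathbf K$ adds at most $\frac12\log\det(\mathbf I+m(s)\mathbf K)$. Hence
$$\frac1NI(\mathbf J)\le i(s)+\tfrac12\int\log_+(1/w)\,d\mu=\mathcal R(\mu)+\tfrac12\int\log_+w\,d\mu ,$$
where $\log_+=\max(\log,0)$. Finally, $\log_+w\le w/e$. ∎

## VI. Conclusions

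The replica value attached to the OAMP fixed point is not an upper limit for a given set of singular values. Pairing exceeds it for skewed signals, and mutually unbiased bases exceed it for sparse symmetric ones. The excess is always below 0.27 bits per entry.

We have not determined the maximum over singular vectors. For equiprobable $\pm1$ signals, Proposition 1 lowers the MSE, but we do not know whether the mutual information can be raised.

## Appendix A: Proofs for Section II

### A. Proof of Lemma 1

The $v$-derivative of the integral in (4) has the sign of $S_\mu(v)-s$. Thus $v(s)=1$ for $s\le S_\mu(1)$, $v(s)=0$ for $s\ge S_\mu(0)$, and $v(s)=S_\mu^{-1}(s)$ in between. The envelope theorem gives $\Gamma_\mu'=-u/2$.

For $0<s\le S_\mu(1)$ we have $\mathcal P_\mu'<0$, since $m(s)<1/(1+s)$ for non-Gaussian $X$. For $s\ge S_\mu(0)$ we have $\mathcal P_\mu'>0$. So all minimizers lie strictly between these points. They satisfy $m=u$, which is $v=\Psi(s)$. ∎

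### B. Proof of Lemma 2

Let $W$ have variance one and let $T$ be side information. Put $f(\gamma)=I(W;\sqrt\gamma W+Z\,|\,T)$ and $m_T=2f'$.

As in [1, Lemma 2], Jensen's inequality gives $m_T'\le-m_T^2$. So $1/m_T(\gamma)-\gamma$ is nondecreasing and at least 1. Call its value at $s$ by the name $1/v$, with $v=0$ if $m_T\equiv0$. Then $m_T(\gamma)\le v/(1+v\gamma)$ for $\gamma\ge s$, and the reverse holds for $\gamma\le s$. This is the single-crossing property of [16]. Integrating gives
$$f(\gamma)-f(s)\le\frac12\log\frac{1+v\gamma}{1+vs}\qquad\text{for all }\gamma\ge0. \tag{10}$$

First let the $\gamma_i$ be IID from $\mu$, and fix $\mathbf U$. Replace the $\gamma_i$ by $s$, one at a time. Apply (10) with $W=(\mathbf U^{\rm T}\mathbf x)_i$ and with $T$ consisting of the other outputs and eigenvalues. Each replacement lowers the mean information by at most $\Gamma_\mu(s)$. Hence ${\rm E}\,I\le N\mathcal P_\mu(s)$.

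The sorted IID sample differs from the sorted prescribed eigenvalues by $o(N)$ in expected $\ell_1$ distance. The Lipschitz property following (2) completes the proof. ∎

### C. Proof of Proposition 1

(a) The SE converges to its largest fixed point $v_*\in(0,1)$. Let $\bar m=m\circ\Psi^{-1}$, so that $\bar m'>0$. The fixed-point equation is
$$\phi(v)\equiv\bar m(v)-\int\frac v{1+v\gamma}\,d\mu=0,$$
and the hypothesis says that $\phi'(v_*)\ne0$.

Let $d\nu=\varphi\,d\mu$, with $\varphi$ bounded and of mean zero. For small $|\epsilon|$, the largest fixed point $v_\epsilon$ for $\mu+\epsilon\nu$ is smooth in $\epsilon$, and it solves $\phi(v)=\epsilon\int v(1+v\gamma)^{-1}d\nu$. Put
$$a=\int v_*(1+v_*\gamma)^{-1}d\nu,\qquad b=\int(1+v_*\gamma)^{-2}d\nu .$$
Differentiating twice gives
$$\frac{d^2}{d\epsilon^2}\bar m(v_\epsilon)\Big|_0=\frac{2\bar m'(v_*)}{\phi'(v_*)^2}\,ab+Ka^2,$$
where $K$ does not depend on $\nu$.

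The functions $1$, $(1+v_*\gamma)^{-1}$ and $(1+v_*\gamma)^{-2}$ are linearly independent in $L^2(\mu)$. So we may choose $b=-1$ and $a>0$ arbitrarily small. The second derivative is then negative, and the splitting $\mu\pm\epsilon\nu$ works for small $\epsilon$.

(b) Take $s\in\mathcal S$ and $v=v(s)=\Psi(s)$. Evaluate $\mathcal P_{\mu_k}$ at $S_{\mu_k}(v)$ and apply (10) with $f=i$. This gives
$$\mathcal R(\mu_k)\le i(s)+\frac12\int\log\frac{1+v\gamma}{1+vs}\,d\mu_k .$$
Now sum over $k=1,2$. ∎

## Appendix B: Proof of Lemma 3

The argument uses an adaptively chosen path as in [18], a selection of supergradients as in [19], and information densities as in [6].

By the Lipschitz property, which $\Gamma_\mu$ shares, we may round the eigenvalues. So assume that each block has finitely many eigenvalues $\gamma_a$, with multiplicities $n_a$ and projections $\mathbf P_a$, where $n_a/n\to p_a>0$.

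Regard $\boldsymbol\gamma=(\gamma_a)$ as a free nonnegative vector, and put $F_n(\boldsymbol\gamma)={\rm E}\,I/n$. By (2), $F_n$ is concave and
$$\partial_aF_n=\frac{n_a}{2n}{\rm E}\,\hat m_a,\qquad \hat m_a=\frac1{n_a}{\rm tr}(\mathbf P_a\mathbf C).$$
The variables $\hat m_a$ are uniformly bounded, and linear estimation gives ${\rm E}\,\hat m_a\le1/(1+\gamma_a)$.

Pass to a subsequence that realizes the liminf and on which $F_n\to F$ locally uniformly. At interior points where $F$ is differentiable, the gradients converge. There we write $\partial_aF=p_am_a/2$.

### A. Concentration

We claim that $\hat m_a\to m_a$ in $L^1$ at these points. For an observation $\mathbf{Bx}+\mathbf z$ with $\|\mathbf B\|\le C$, the information density is
$$\imath=-\log{\rm E}_{\mathbf x'}\exp\big(-\tfrac12\|\mathbf B(\mathbf x-\mathbf x')\|^2-\mathbf z^{\rm T}\mathbf B(\mathbf x-\mathbf x')\big),$$
where $\mathbf x'$ is an independent copy of $\mathbf x$. Its variance is $O(n)$, because each source of randomness contributes $O(n)$:

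- The gradient in $\mathbf z$ has norm $O(\sqrt n)$, and the Gaussian Poincaré inequality applies.
- The gradient in each Haar matrix has norm $O(n+\sqrt n\|\mathbf z\|)$. These matrices may be taken in $SO(n)$, whose Poincaré constant is $O(1/n)$.
- The gradient in $\mathbf x$ has norm $O(\sqrt n+\|\mathbf z\|)$, and the Hessian is at most $\mathbf B^{\rm T}\mathbf B$. So resampling $x_j$ increases $\imath$ by at most $C(|\partial_j\imath|+1)$, and the one-sided Efron–Stein inequality applies.

Let $\mathbf y'=\sqrt t\,\mathbf P_a\mathbf x+\mathbf z'$ be an extra observation. Let $n\psi$ be the information it provides, conditional on the realized $\mathbf y$ and matrix. This is a conditional expectation of a difference of two information densities, so ${\rm var}\,\psi=O(1/n)$.

The maximum-entropy bound gives $\psi/t\le n_a\hat m_a/(2n)$. The mean of the difference between these two quantities is
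$$\partial_aF_n(\boldsymbol\gamma)-\frac{F_n(\boldsymbol\gamma+t\mathbf e_a)-F_n(\boldsymbol\gamma)}t .$$
It tends to zero as $n\to\infty$ and then $t\to0$. This proves the claim.

### B. Form of the Gradient

Take $a,b$ in the same block, with $\Delta=\gamma_a-\gamma_b\ne0$. Rotate one eigenvector $k$ of $\gamma_a$ toward one eigenvector $l$ of $\gamma_b$. By (2), the second derivative of $I$ in the angle is
$$\Delta\,{\rm E}(C_{ll}-C_{kk})-\Delta^2\,{\rm E}(C_{kk}C_{ll}+C_{kl}^2).$$
Its Haar average is zero. Averaging over $k$ and $l$ gives
$${\rm E}(\hat m_b-\hat m_a)=\Delta\,{\rm E}\Big\{\hat m_a\hat m_b+\frac{\|\mathbf P_a\mathbf C\mathbf P_b\|_F^2}{n_an_b}\Big\}.$$
We have ${\rm E}\|\mathbf P_a\mathbf C\mathbf P_b\|_F^2=-2n\,\partial_a\partial_bF_n$, so the last term has integral $O(1/n)$ over any box. Along a further subsequence it vanishes almost everywhere.

Hence $m_b-m_a=(\gamma_a-\gamma_b)m_am_b$ almost everywhere. Together with $m_a\le1/(1+\gamma_a)$, this means that $m_a=v/(1+v\gamma_a)$, with one $v\in[0,1]$ per block.

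For $\mathbf v=(v_+,v_-)$, define $G_{\mathbf v}(\boldsymbol\gamma)=\frac12\sum_ap_a\log(1+v_\pm\gamma_a)$, where the sign is the block of $a$. Taking limits of the points above, we obtain: *at every $\boldsymbol\gamma$, there is $\mathbf v\in[0,1]^2$ such that $\nabla G_{\mathbf v}(\boldsymbol\gamma)$ is a supergradient of $F$.*

### C. Contracting the Spectrum

Choose such a $\mathbf v$ at the current point. In each block, let $S$ be the map (3) for the current eigenvalues, and set
$$\gamma_a'=\gamma_a+\epsilon d_a,\qquad d_a=(S(v)-\gamma_a)(1+v\gamma_a).$$
For any $\mathbf w\in[0,1]^2$, each block contributes to $(\nabla G_{\mathbf w}-\nabla G_{\mathbf v})\cdot\mathbf d$ the amount
$$\frac12(w-v)\big(S(v)-S(w)\big)\sum_a\frac{p_a}{1+w\gamma_a}\ \ge0 .$$
Therefore
$$F(\boldsymbol\gamma')-F(\boldsymbol\gamma)\le\epsilon\nabla G_{\mathbf v}\cdot\mathbf d\le G_{\mathbf w}(\boldsymbol\gamma')-G_{\mathbf w}(\boldsymbol\gamma)+C\epsilon^2\|\mathbf d\|^2 .$$

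For small $\epsilon$, each step keeps the eigenvalues of a block within their range and shrinks that range by a factor of at most $1-\epsilon$. Iterating, they converge to common values $s_\pm$, and the errors sum to $O(\epsilon)$. At the limit point, $F=i_2(s_+,s_-)$.

Sum the inequalities and maximize over $\mathbf w$. This gives $F(\boldsymbol\gamma)\ge\Xi(s_+,s_-)-O(\epsilon)$. Now let $\epsilon\to0$. ∎

## Appendix C: Proofs of Lemma 4 and Theorem 1

### A. Proof of (7)

Equality holds on the diagonal. Suppose $s_+>s_-$. Then $2\,\partial i_2/\partial s_+$ is the minimum MSE of $(X_1+X_2)/\sqrt2$. Raising $s_-$ to $s_+$ can only reduce this MSE, and it then equals $m(s_+)$.

The reduction is strict. Otherwise $\eta(R_1)+\eta(R_2)$ would be determined by $R_1+R_2$ and a noisy copy of $R_1-R_2$. It would then be a function of $R_1+R_2$ alone, so $\eta$ would be affine. This is impossible, since $\eta$ is bounded and non-constant.

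Integrating from the diagonal proves (7). The case $s_->s_+$ is the same.

### B. Proof of (8)

Let $\mathbf J$ be the $2\times2$ matrix with diagonal entries $s$ and off-diagonal entries $\tau$. Then (8) corresponds to $\tau=-t$. Put
$$\psi(\mathbf h)=\log{\rm E}\exp(\mathbf h^{\rm T}\mathbf x-\tfrac12\mathbf x^{\rm T}\mathbf{Jx}).$$
Its derivatives $\psi_1,\psi_{12},\dots$ in $\mathbf h$ are posterior cumulants, and so are bounded. The sufficient statistic $\mathbf h=\mathbf{Jx}+\mathbf J^{1/2}\mathbf z$ has density $e^\psi\phi_{\mathbf J}$, where $\phi_{\mathbf J}$ is the $\mathcal N(\mathbf 0,\mathbf J)$ density.

We have $\partial_\tau\phi_{\mathbf J}=\partial_1\partial_2\phi_{\mathbf J}$ and $\partial_\tau e^\psi=-\partial_1\partial_2e^\psi$. Integration by parts gives $\frac d{d\tau}{\rm E}f={\rm E}\,\mathcal Df$ for any polynomial $f$ in the cumulants, where
$$\mathcal D=\partial_\tau+\partial_1\partial_2+\psi_1\partial_2+\psi_2\partial_1 .$$
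Direct calculation shows that
$$\mathcal D\psi_{ij}=-\psi_{1i}\psi_{2j}-\psi_{1j}\psi_{2i},\qquad \mathcal D(fg)=f\mathcal Dg+g\mathcal Df+f_1g_2+f_2g_1 .$$

By (2), $I'={\rm E}\psi_{12}$ and $I''=-{\rm E}(\psi_{11}\psi_{22}+\psi_{12}^2)$. At $\tau=0$, the two coordinates are independent and all mixed cumulants vanish. Hence
$$I'(0)=0,\qquad I''(0)=-m^2,\qquad I'''(0)=-{\rm E}\,\psi_{111}\psi_{222}=-\kappa^2 .$$
The fourth derivative is the mean of a polynomial in the cumulants, so it is bounded. ∎

### C. The Strict Gain

Let $\bar\gamma$ be the mean of $\mu$. For small $\epsilon>0$, define
$$d\mu_\pm=\big(1\mp\epsilon(\gamma-\bar\gamma)\big)\,d\mu .$$
The prescribed eigenvalues can be divided into halves with these limits: assign them at random with probabilities $\frac12(1\mp\epsilon(\gamma-\bar\gamma))$, and then move $o(N)$ of them. For odd $N$, keep one coordinate and one eigenvalue as a separate block.

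Write $\Xi_\epsilon$ for (6). Some realization of the ensemble does at least as well as the mean. So by Lemma 3 and compactness, it suffices to prove that $\Xi_\epsilon>2\mathcal R(\mu)$ at every point, for one $\epsilon>0$.

By (7), $\Xi_0\ge\mathcal P_\mu(s_+)+\mathcal P_\mu(s_-)\ge2\mathcal R(\mu)$, with equality only if $s_+=s_-\in\mathcal S$. Also $\Xi_\epsilon\to\Xi_0$ uniformly. It remains to treat a small neighborhood of this equality set, chosen independently of $\epsilon$.

In that neighborhood write $s_\pm=s\mp t$, $v=v(s)$ and $u=u(s)$. Put
$$g_\pm(w)=\frac12\int\log\frac{1+w\gamma}{1+ws_\pm}\,d\mu_\pm ,$$
so that $\Gamma_{\mu_\pm}(s_\pm)=\max_{[0,1]}g_\pm$. We have
$$g_+(v)+g_-(v)=2\Gamma_\mu(s)-\tfrac12\log(1-u^2t^2)\ge2\Gamma_\mu(s)+\tfrac12u^2t^2 .$$
Since $s=S_\mu(v)$, we also have
$$2g_+'(v)=\frac t{(1+vs)(1+vs_+)}-\epsilon\,{\rm Cov}_\mu\Big(\gamma,\frac\gamma{1+v\gamma}\Big)\equiv b_1t-b_2\epsilon ,$$
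where $b_1$ and $b_2$ are bounded below by a positive constant.

The point $v$ stays away from 0 and 1, and $g_+$ has bounded derivatives. A gradient step therefore gives $\max g_+\ge g_+(v)+c\,g_+'(v)^2$. Combining these facts with (8),
$$\Xi_\epsilon\ge2\mathcal P_\mu(s)+\tfrac12(u^2-m^2)t^2+\tfrac16\kappa(s)^2t^3-Ct^4+c(b_1t-b_2\epsilon)^2 .$$

Lemma 1 gives $|u^2-m^2|\le4|\mathcal P_\mu'(s)|$. Another gradient step gives $\mathcal P_\mu(s)-\mathcal R(\mu)\ge c\,\mathcal P_\mu'(s)^2$. Completing the square in $\mathcal P_\mu'(s)$, we obtain
$$\Xi_\epsilon-2\mathcal R(\mu)\ge\tfrac16\kappa(s)^2t^3-Ct^4+c(b_1t-b_2\epsilon)^2 .$$

Near $\mathcal S$, $\kappa^2$ is bounded away from zero. So the right side is positive for small $t>0$. For $t\le0$, its last term is at least $c(t^2+\epsilon^2)$, and it is again positive for small $|t|$.

### D. Cases (a) and (b)

Put $Z_k(h,s)={\rm E}\{X^ke^{hX-sX^2/2}\}$. Then
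$$\kappa(s)=\int\frac{e^{-h^2/(2s)}}{\sqrt{2\pi s}}\Big(Z_3-\frac{3Z_1Z_2}{Z_0}+\frac{2Z_1^3}{Z_0^2}\Big)dh .$$
If $|X|\le b$ and $|{\rm Im}\,s|\le b^{-2}$, then $|Z_0(h,s)|\ge\cos(\frac12)Z_0(h,{\rm Re}\,s)$. So $\kappa$ is analytic on $(0,\infty)$.

In case (a), $\kappa(0+)={\rm E}X^3\ne0$, so $\kappa$ has countably many zeros. A given $s$ can lie in $\mathcal S$ only if $m(s)=\int v(1+v\gamma)^{-1}d\mu$, with $v=\Psi(s)$. The right side is strictly increasing in $\sigma$. Each zero therefore excludes at most one noise level.

In case (b), an affine change reduces to $X=\pm1$ with probabilities proportional to $e^{\pm h_0}$, where $h_0\ne0$. Then $\kappa(s)$ is a nonzero multiple of
$$\int\frac{\sinh h}{\cosh^2h}\,e^{-(h-h_0)^2/(2s)}\,dh .$$
Pairing $h$ with $-h$ shows that this integral has the sign of $h_0$. ∎

## Appendix D: Proof of Theorem 2

### A. Two Standard Facts

Write $\alpha_{ij}=\mathbf a_i^{\rm T}\mathbf a_j$. The columns satisfy the design identity
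$$\sum_k(\mathbf a_k^{\rm T}\boldsymbol\zeta)^4=\tfrac32(\boldsymbol\zeta^{\rm T}\boldsymbol\zeta)^2 . \tag{11}$$
To check it, let $\mathsf T=\sum_k\mathbf a_k^{\otimes4}$, and let $\mathsf S$ be the symmetric tensor of $(\boldsymbol\zeta^{\rm T}\boldsymbol\zeta)^2$. Then $\|\mathsf T\|^2=\sum\alpha_{ij}^4=3N/2$, $\langle\mathsf T,\mathsf S\rangle=N$ and $\|\mathsf S\|^2=M(M+2)/3=2N/3$. So $\|\mathsf T-\frac32\mathsf S\|=0$.

Next, for any statistic $W$,
$$D(P\|Q)\ge\frac{({\rm E}_PW-{\rm E}_QW)^2}{2\max({\rm E}_PW^2,{\rm E}_QW^2)} . \tag{12}$$
This follows by the Cauchy–Schwarz inequality from the identity (see [20])
$$D(P\|Q)=\int_0^1(1-\lambda)\int\frac{(p-q)^2}{\lambda p+(1-\lambda)q}\;d\lambda .$$

### B. Adding the Active Entries in Order of Size

Multiply (1) by $\sqrt\rho$, so that the noise variance is $V_0=r/{\rm SNR}$. Let $g_t$ be the $t$-quantile of $|G|$. For $0\le t\le1$, let
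$$\mathbf y^t=\sum_k\xi_k\mathbf a_k+\sqrt{V_0}\,\mathbf z ,$$
where the $\xi_k$ are IID with law $(1-\rho t)\delta_0+\frac\rho2\int_0^t(\delta_{g_{t'}}+\delta_{-g_{t'}})\,dt'$. Then $\mathbf y^1$ is the rescaled observation.

The covariance of $\mathbf y^t$ is $V_t\mathbf I$, with $V_t=V_0+r\int_0^tg_{t'}^2\,dt'$. Put $D_t=\frac M2\log(2\pi eV_t)-h(\mathbf y^t)$. Then $D_0=0$ and
$$I(\mathbf J)=\tfrac M2\log(1+{\rm SNR})-D_1 . \tag{13}$$

The following functions of $t$ do not depend on $M$. Here and below, the index of $c_k$ is even.
$$\theta=\frac{g_t}{\sqrt{V_t}},\qquad c_k=\frac r{V_t^{k/2}}\int_0^tg_{t'}^k\,dt',\qquad \beta_t=\frac{c_4}2,\qquad \Lambda(z)=\sum_{k\ge4}\frac{c_kz^k}{k!}.$$
They satisfy $\beta_1=\beta$ and, almost everywhere,
$$\dot c_k=r\big(\theta^k-\tfrac k2c_k\theta^2\big). \tag{14}$$
Moreover,
$$\int_0^1\Lambda(\theta)\,dt\le r\int_0^1\!\!\int_0^t\cosh(g_tg_{t'}/V_t)\,dt'\,dt<\infty . \tag{15}$$
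Finiteness is clear for bounded $G$. For Gaussian $G$ we have $V_1>1$, so choose $t_0<1$ with $V_{t_0}>1$. The integrand is bounded for $t\le t_0$. The remaining double integral is at most ${\rm E}\cosh(GG'/V_{t_0})=(1-V_{t_0}^{-2})^{-1/2}$, where $G'$ is an independent copy of $G$. Likewise, at $t=1$, $\sum_kc_k^2/k!\le r^2{\rm E}\cosh(GG'/V_1)<\infty$.

Let $\chi$ be the cumulant generating function of $\xi_1/\sqrt{V_t}$. Then
$$L\chi(z)=L\log\Big(1+\frac{c_2z^2/2+\Lambda(z)}L\Big)\equiv\frac{c_2}2z^2+\frac{\hat\beta}{12}z^4+f(z), \tag{16}$$
where $f$ is even and $f(z)=O(z^6)$. For fixed $t$, this expression converges to $c_2z^2/2+\Lambda(z)$ uniformly on complex discs. So $\hat\beta\to\beta_t$, and $f^{(k)}(0)\to c_k$ for $k\ge6$.

### C. The Replica Side

Take $t=1$. Here $s_0/(1+s_0)=\rho/V_1$. The bracket in (5) therefore equals $D(P_Y\|\mathcal N(0,1))$, where $Y$ has variance one and is the sum of $\xi_1/\sqrt{V_1}$ and an independent Gaussian variable.

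We have ${\rm E}\,e^{zY-z^2/2}=\exp(\chi(z)-c_2z^2/(2L))$. So $L\,{\rm E}H_k(Y)\to c_k$ for even $k\ge4$, and all moments of $Y$ converge to Gaussian ones. Apply (12) to $W=\sum_{4\le k\le K}c_kH_k/k!$, use $N/L^2\to2$, and then let $K\to\infty$. By (5),
$$N\mathcal R(\mu)\le\frac M2\log(1+{\rm SNR})-\sum_{k\ge4}\frac{c_k^2}{k!}+o(1). \tag{17}$$

### D. The Derivative of $D_t$

Let $p$ be the density of $\mathbf y^t$, and let $p_j$ be the density with the $j$th term omitted. Then
$$\partial_tp=\rho\sum_j\Big[\tfrac12p_j(\cdot-g_t\mathbf a_j)+\tfrac12p_j(\cdot+g_t\mathbf a_j)-p_j\Big].$$
For fixed $M$, $|\log p(\mathbf y)|\le C(1+\|\mathbf y\|^2)$ uniformly in $t$. Hence $h(\mathbf y^t)$ is absolutely continuous, and by symmetry
$$\frac d{dt}h(\mathbf y^t)=\rho\sum_j\big[D(p_j(\cdot-g_t\mathbf a_j)\|p)-D(p_j\|p)\big].$$

Fix $t<1$. Put $\mathbf y=\mathbf y^t/\sqrt{V_t}$ and $\mathbf u=\theta\mathbf a_j$. By (11) and (16),
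$$F(\boldsymbol\zeta)\equiv\log{\rm E}\,e^{\boldsymbol\zeta^{\rm T}\mathbf y}-\tfrac12\boldsymbol\zeta^{\rm T}\boldsymbol\zeta=\frac1L\Big[\frac{\hat\beta}8(\boldsymbol\zeta^{\rm T}\boldsymbol\zeta)^2+\sum_kf(\mathbf a_k^{\rm T}\boldsymbol\zeta)\Big]. \tag{18}$$
Let $P_1$ be the law of $\mathbf y$ with the $j$th term omitted. Let $P_0$ be the law of $\mathbf y-\mathbf u$ after exponential tilting by $e^{\mathbf u^{\rm T}\mathbf y}$. Expanding the log-likelihood ratio gives
$$D(p_j(\cdot-g_t\mathbf a_j)\|p)=\tfrac12\theta^2-F(\mathbf u)+D(P_1\|P_0).$$
Since $\rho N=rM$ and $\dot V_t/V_t=r\theta^2$, it follows that
$$\dot D_t=\frac rN\sum_jM\big[F(\mathbf u)-D(P_1\|P_0)+D(p_j\|p)\big]. \tag{19}$$

For the first term, $\log(1+a)\le a$ in (16) gives
$$MF(\mathbf u)\le2\Lambda(\theta)+M^2\Lambda(\theta/\sqrt M). \tag{20}$$
The right side is at most $3\Lambda(\theta)$ and tends to $2\Lambda(\theta)+c_4\theta^4/24$.

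For the last term, $MD(p_j\|p)\le-M\log(1-\rho)$ is bounded. By data processing, $D(p_j\|p)$ is at most the divergence of $\sqrt{V_0}Z$ from $\xi_j+\sqrt{V_0}Z$. This equals
$${\rm E}\{\rho t(\ell-1)-\log(1+\rho t(\ell-1))\}$$
for a likelihood ratio $\ell$ that does not depend on $M$. It is $o(\rho)$ by dominated convergence. Hence $MD(p_j\|p)\to0$.

The middle term is handled by the next lemma.

**Lemma 5.** For fixed $t<1$, uniformly in $j$,
$$\liminf_{M\to\infty}MD(P_1\|P_0)\ge\frac{\beta_t^2}{1+\beta_t}\Big(\frac{\theta^4}4+\theta^2\Big)+\theta^2\sum_{k\ge6}\frac{c_k^2}{(k-1)!}.$$

### E. Proof of Lemma 5

We compute the first two moments of suitable Hermite statistics and apply (12). Write $y_i=\mathbf a_i^{\rm T}\mathbf y$, and let ${\rm E}_b$ denote expectation under $P_b$. Then
$$\sum_{p,q}\frac{z^pw^q}{p!\,q!}{\rm E}_b\{H_p(y_i)H_q(y_l)\}=\exp\big(zw\alpha_{il}+F_b(z\mathbf a_i+w\mathbf a_l)\big), \tag{21}$$
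where
$$F_0(\boldsymbol\zeta)=F(\boldsymbol\zeta+\mathbf u)-F(\mathbf u),\qquad F_1(\boldsymbol\zeta)=F(\boldsymbol\zeta)-\chi(\mathbf a_j^{\rm T}\boldsymbol\zeta).$$
The estimates below are uniform in the indices and in bounded complex $z,w$. They therefore also hold for each fixed Taylor coefficient.

*Step 1: Expansion.* Let $i,l,j$ be distinct, and put $\boldsymbol\omega=z\mathbf a_i+w\mathbf a_l+\theta\mathbf a_j$. By (18), $F_0(z\mathbf a_i+w\mathbf a_l)=Q/L+\mathcal E$, where
$$Q=\frac{\hat\beta}8\big((\boldsymbol\omega^{\rm T}\boldsymbol\omega)^2-\theta^4\big)+f(\mathbf a_i^{\rm T}\boldsymbol\omega)+f(\mathbf a_l^{\rm T}\boldsymbol\omega)+f(\mathbf a_j^{\rm T}\boldsymbol\omega)-f(\theta).$$
The remainder $\mathcal E$ is $1/L$ times a sum of $O(N)$ values of $f$, each $O(M^{-3})$. So $\mathcal E=O(M^{-2})$.

The part of $\mathcal E$ that is odd in both $z$ and $w$ is $O(M^{-5/2})$. To see this, consider a basis containing none of $i,l,j$. For $k$ in it, that part of $f(\mathbf a_k^{\rm T}\boldsymbol\omega)$ equals $\alpha_{ik}\alpha_{lk}$ times a factor $O(M^{-2})$ that does not depend on $k$. The sum of $\alpha_{ik}\alpha_{lk}$ over the basis is $\alpha_{il}=O(M^{-1/2})$. The other bases, at most three in number, contribute $O(M^{-3})$ to $\mathcal E$.

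Regard $Q$ as a function of the three small numbers $\alpha_{ij},\alpha_{lj},\alpha_{il}$, and put $\varrho=z^2+w^2+\theta^2$. Its relevant Taylor coefficients are:

| Monomial | Coefficient in $Q$ |
|---|---|
| $1$ | $Q_0=\frac{\hat\beta}8(\varrho^2-\theta^4)+f(z)+f(w)$ |
| $\alpha_{ij}$ | $\frac{\hat\beta}2\varrho z\theta+\theta f'(z)+zf'(\theta)$ |
| $\alpha_{il}$ | $\frac{\hat\beta}2\varrho zw+wf'(z)+zf'(w)$ |
| $\alpha_{ij}\alpha_{lj}$ | $zw(\hat\beta\theta^2+f''(\theta))$ |

For $b=0$, the right side of (21) equals
$$e^{zw\alpha_{il}}\Big(1+\frac QL\Big)+\frac{Q_0^2}{2L^2}+\mathcal E+O(M^{-5/2}).$$
The function $e^{zw\alpha_{il}}Q$ is unchanged when the signs of $(z,\alpha_{ij},\alpha_{il})$ are reversed, and likewise for $(w,\alpha_{lj},\alpha_{il})$. So up to degree two in the $\alpha$'s, only $\alpha_{il}$ and $\alpha_{ij}\alpha_{lj}$ carry terms odd in both $z$ and $w$. Up to degree one, only $\alpha_{ij}$ carries terms odd in $z$ and even in $w$.

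*Step 2: Moments.* Reading off coefficients gives, for odd $p,q\ge3$,
$$\begin{aligned}
{\rm E}_0\{H_p(y_i)H_q(y_l)\}&=\mathbb 1_{p=q=3}\Big(\frac6M+\frac{9\hat\beta}L\Big)\alpha_{il}+O(M^{-5/2}),\\
{\rm E}_0\{H_p(y_i)H_2(y_l)\}&=O(M^{-2}),\\
{\rm E}_0\{H_2(y_i)H_2(y_l)\}&=2\alpha_{il}^2+\hat\beta/L+O(M^{-3/2}),\\
{\rm E}_0H_2(y_i)&=\hat\beta\theta^2/(2L)+O(M^{-3/2}),\\
{\rm E}_0H_p(y_i)&=\big(3\hat\beta\,\mathbb 1_{p=3}+f^{(p+1)}(0)\big)\,\theta\alpha_{ij}/L+O(M^{-2}).
\end{aligned}$$
The first line uses $\alpha_{il}^3=\alpha_{il}/M$.

The same formulas hold under $P_1$ with $\theta=0$. Indeed, the extra term $\chi(z\alpha_{ij}+w\alpha_{lj})$ is a quadratic polynomial of size $O(M^{-2})$, plus $O(M^{-3})$. It is absorbed by the stated errors.

For equal indices $i=l\ne j$ we have $F_b=O(1/M)$. So ${\rm E}_b\{H_p(y_i)H_q(y_i)\}=p!\,\mathbb 1_{p=q}+O(1/M)$ for all $p,q$.

*Step 3: Test statistics.* Fix a basis $\mathcal B$ not containing $j$, and define
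$$W_2=\sum_{l\in\mathcal B}H_2(y_l),\qquad W_p=\sum_{i\ne j}\alpha_{ij}H_p(y_i)\quad(p=3,5,\dots).$$
We have $\sum_{i\ne j}|\alpha_{ij}|=O(M^{3/2})$. From $\mathbf{AA}^{\rm T}=L\mathbf I$,
$$\sum_{i\ne j}\alpha_{ij}^2=L-1,\qquad \sum_{i,l:\ i,l,j\text{ distinct}}\alpha_{ji}\alpha_{il}\alpha_{lj}=(L-1)(L-2).$$
The errors of Step 2 therefore sum to $O(M^{-1/2})$ in first moments and to $O(M^{1/2})$ in second moments. Using $L/M\to\frac12$, we find
$${\rm E}_1W_p\to0,\qquad {\rm E}_0W_p\to d_p,\qquad \frac1M{\rm E}_b\{W_pW_q\}\to e_p\,\mathbb 1_{p=q}\quad(b=0,1),$$
with the following values.

| $p$ | $d_p$ | $e_p$ |
|---|---|---|
| $2$ | $\beta_t\theta^2$ | $2(1+\beta_t)$ |
| $3$ | $3\beta_t\theta$ | $\frac92(1+\beta_t)$ |
| $5,7,\dots$ | $c_{p+1}\theta$ | $p!/2$ |

Apply (12) to $W=\sum_{p\le K}(d_p/e_p)W_p$, and then let $K\to\infty$. This gives the lower bound $\sum_pd_p^2/(2e_p)$, which is the claim. ∎

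### F. Integration

By (20), $\dot D_t\le3r\Lambda(\theta)+C$, which is integrable by (15). The reverse Fatou lemma, (19), (20) and Lemma 5 give
$$\limsup_{M\to\infty}D_1\le r\int_0^1\Big[\frac{\beta_t\theta^4}{4(1+\beta_t)}-\frac{\beta_t^2\theta^2}{1+\beta_t}+\sum_{k\ge6}\Big(\frac{2c_k\theta^k}{k!}-\frac{c_k^2\theta^2}{(k-1)!}\Big)\Big]dt .$$

By (14), $r$ times the first two terms is the derivative of $\frac12(\beta_t-\log(1+\beta_t))$. Likewise, $r$ times the $k$th summand is the derivative of $c_k^2/k!$. The positive terms have an integrable sum by (15), so we may integrate term by term. With $c_k$ evaluated at $t=1$,
$$\limsup_{M\to\infty}D_1\le\frac{\beta-\log(1+\beta)}2+\sum_{k\ge6}\frac{c_k^2}{k!}.$$
Insert this in (13) and subtract (17). The terms with $k\ge6$ cancel, and $c_4^2/4!=\beta^2/6$. This proves (9). ∎
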